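# GAUSSIAN WIDTH AND THE NUMBER OF PROJECTIONS NEEDED TO SOLVE CONSTRAINED CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many projections onto a compact convex set $X$ are needed to minimize a convex function over $X$ under $m$ convex constraints, when all functions have Lipschitz gradients. Only projections and Jacobian evaluations are counted. Up to factors logarithmic in $m$ and $1/\varepsilon$, we show that $\varepsilon^{-1/2}+\min\{m,\varepsilon^{-2/3}\}$ projections and $\varepsilon^{-1/2}$ Jacobian evaluations produce an $\varepsilon$-optimal point of $X$ that violates each constraint by at most $\varepsilon$. Earlier methods need $\min\{m\varepsilon^{-1/2},\varepsilon^{-1}\}$ projections. The result follows from a theorem for general composite objectives, in which the count is governed by the Gaussian width of a set of gradients. For deterministic methods and sets $X$ of sufficiently large dimension, we prove lower bounds that match up to logarithms in three senses: in the worst case, for every matrix of linear constraints at every accuracy, and for every gradient set at some accuracy.

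**Key words.** convex optimization, projection complexity, optimal gradient methods, Gaussian width, lower bounds

**AMS subject classifications.** 90C25, 90C47, 90C60, 52A23

## 1. Introduction

This paper concerns the convex program

$$
t^*=\min\{f(x):\ g_i(x)\le 0,\ i=1,\dots,m,\ \ x\in X\}. \tag{1.1}
$$

Here $X\subset\mathbb R^n$ is compact and convex, and the functions are convex with Lipschitz gradients. A point $x\in X$ is *$\varepsilon$-optimal and feasible* if $f(x)\le t^*+\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i$.

Beck, Ben-Tal, and Tetruashvili [1] find such a point by solving a sequence of problems

$$
\min_{x\in X}\ \max\{f(x)-t,\ g_1(x),\dots,g_m(x)\} \tag{1.2}
$$

with Nesterov's method [16]. Under a Slater condition they need $O(\log(1/\varepsilon)/\sqrt\varepsilon)$ iterations. Each iteration minimizes over $X$ a quadratic plus a maximum of $m+1$ affine functions. They treat this step through a dual problem [1, (4.7)], every evaluation of which costs a projection onto $X$. Their bound therefore leaves open the total number of projections. This is the relevant cost when $X$ is complicated, or when $X$ is held by other agents and each projection is a round of communication. Later accelerated methods [4, 26] rely on similar subproblems.

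Two bounds on the number of projections are known. Mirror-prox [15], smoothing [18], and the sliding method of Zhang and Lan [26] need $O(1/\varepsilon)$ of them. The same order suffices for any Lipschitz convex objective [23]. Xu [25] applies cutting planes to the multipliers and needs $m/\sqrt\varepsilon$ projections, up to logarithms. We know of no better bound for (1.1) that is independent of $n$.

Let $L$ be the Lipschitz constant of the gradients, $R$ the diameter of $X$, and $M$ a bound on $\|\nabla g_i\|$ over $X$. We prove that, for deterministic methods and up to logarithmic factors, the worst-case number of projections is

$$
1+\sqrt{\frac{LR^2}{\varepsilon}}+\min\left\{m,\ \Big(\frac{MR}{\varepsilon}\Big)^{2/3}\right\}. \tag{1.3}
$$

Thus the order $1/\varepsilon$ is suboptimal for any polynomial number of nonlinear constraints. The method attaining (1.3) keeps the accelerated number of Jacobian evaluations.

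The exponent $2/3$ has a geometric source. In section 2 we pass to the composite model of [16], which contains (1.2), and measure its gradients by their Gaussian width $W$. The main result, Theorem 3.4, says that the nonsmooth part of the objective costs about $(WR/\varepsilon)^{2/3}$ projections. Any $k$ directions may be left out of the width at an additive price of about $k$. The convex hull of $m$ unit vectors has width $O(\sqrt{\log m})$, and this gives (1.3) in section 4.

Section 5 contains the lower bounds. Besides proving (1.3) sharp, we determine up to logarithms the complexity of each individual matrix of linear constraints (Theorem 5.4). For an arbitrary gradient set we show that the width bound is attained at some accuracy (Theorem 5.5). We do not prove that it is attained at every accuracy.

The exponent $2/3$ also occurs for matrix games, in the upper bound of Karmarkar, O'Carroll, and Sidford [5] and the lower bound of Kornowski and Shamir [6]. There the domain is a known ball or simplex, and products with a hidden matrix are counted. Here the domain is arbitrary and hidden. The effect of a mismatch between geometries on the number of gradient calls is studied in [9], and mean width is used to control nested convex sets in [3]. The $1/\varepsilon$ lower bound of Ouyang and Xu [19] measures infeasibility in the Euclidean norm; Example 5.7 shows how the exponent depends on the norm.

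Our method borrows its localization step from accelerated level methods [7], and the reuse of one linearization for many projections from gradient sliding [8]. It combines these with center-of-gravity cuts in the space of gradients. The density used for the cuts is the one defining the Wills functional [11, 24], which also appears in universal coding [13]. The method evaluates integrals and solves auxiliary convex problems exactly. The results are therefore about oracle complexity, and no claim is made about arithmetic cost.

## 2. Problem formulation

### 2.1. A composite model

Norms are Euclidean, $B$ is the closed unit ball, and $P_S$ is the projection onto $S$. The support function of a compact set $C$ is $\sigma_C(d)=\max_{v\in C}\langle v,d\rangle$. The letters $c,c'$ denote positive absolute constants, which may change from line to line.

Let $Y\subset\mathbb R^N$ be nonempty, compact, and convex. Let $h:\mathbb R^n\to\mathbb R^N$ be differentiable, with Jacobian $J$. We study the problem

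$$
H^*=\min_{x\in X}H(x),\qquad H(x)=\sigma_Y(h(x)). \tag{2.1}
$$

Problem (1.2) is the case in which $Y$ is the unit simplex.

**Assumption A1.** The set $X$ is nonempty, compact, and convex, with diameter at most $R$.

**Assumption A2.** For each $y\in Y$, the function $\langle y,h(\cdot)\rangle$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient.

A method knows $Y$ and the constants in the assumptions. It learns about $X$ only by calling $P_X$. It learns about $h$ only by *Jacobian evaluations*, each of which returns $h(u)$ and $J(u)$ at a chosen $u\in\mathbb R^n$. Its output must belong to $X$.

One Jacobian evaluation determines the convex function and the *gradient set*

$$
H(x;u)=\sigma_Y\big(h(u)+J(u)(x-u)\big),\qquad C(u)=J(u)^TY .
$$

By Assumption A2, $H$ is convex and

$$
H(x;u)\le H(x)\le H(x;u)+\tfrac L2\|x-u\|^2. \tag{2.2}
$$

Subadditivity of $\sigma_Y$ gives

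$$
H(u)-\sigma_{C(u)}(-d)\le H(u+d;u)\le H(u)+\sigma_{C(u)}(d). \tag{2.3}
$$

### 2.2. The size of the gradient set

The *Gaussian width* of a compact set $K$ is $\mathrm w(K)=\mathbb E\,\sigma_K(\gamma)$, where $\gamma$ is a standard Gaussian vector. The convex hull of $m$ vectors of norm at most $\kappa$ has width at most $\kappa\sqrt{2\log m}$.

We say that a set $C$ is *of type $(k,W,r)$* if there are a subspace $E$ and a compact convex set $K\subset E^\perp$ such that

$$
\dim E\le k,\qquad \mathrm w(K)\le W,\qquad P_{E^\perp}C\subset K+rB. \tag{2.4}
$$

**Assumption A3.** For each $x\in X$, the set $C(x)$ lies in $MB$ and is of type $(k,W,r)$. The sets $E$ and $K$ may depend on $x$.

We use three known facts. Part (a) is McMullen's bound on the Wills functional [11, 24], part (b) is [10, Lemma 5.12], and part (c) is Šidák's inequality [22].

**Lemma 2.1.**

(a) *For a nonempty compact convex set $K\subset\mathbb R^s$ and $\tau>0$,*
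$$
(2\pi\tau)^{-s/2}\int_{\mathbb R^s} e^{-\operatorname{dist}(v,K)^2/(2\tau)}\,dv\le e^{\mathrm w(K)/\sqrt\tau}.
$$

(b) *Under a log-concave probability density, every half-space containing the mean has probability at least $1/e$.*

(c) *For centered jointly Gaussian variables $\zeta_1,\dots,\zeta_s$ and numbers $b_i\ge0$,*
$$
\Pr(|\zeta_i|\le b_i\text{ for all }i)\ge\prod_i\Pr(|\zeta_i|\le b_i).
$$

## 3. The soft bundle method

The method runs in stages, each of which reduces a bound on the optimality gap by a fixed factor. Until Theorem 3.4 we describe one stage, normalized so that

$$
0\in X\subset B,\qquad H(0)=0 .
$$

We use only convexity, (2.2), (2.3), and Assumption A3 at the origin. These properties persist when a constant is subtracted from $H$ and from every $H(\cdot\,;u)$.

### 3.1. A potential function

Set

$$
\begin{gathered}
\delta=\frac1{20},\qquad \tau=1+k+\sqrt L+W^{2/3}+r,\qquad \eta=\frac1{90\tau},\\
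\alpha=\frac1{1+\sqrt L},\qquad \beta=20000\,\tau\log(40\tau+M).
\end{gathered}
$$

Take $E$ and $K$ as in (2.4) for the set $C(0)$. Let $Q$ be the cube $[-M,M]^{\dim E}$ in an orthonormal basis of $E$, and put $D=Q+K$. Then $C(0)\subset D+rB$. Define

$$
\Psi(d)=\sigma_D(d)+\frac{\beta\tau}2\|d\|^2,\qquad
\varphi(v)=(2\pi\tau)^{-n/2}e^{-\operatorname{dist}(v,D)^2/(2\tau)} .
$$

We have $r\|d\|\le\delta+5r^2\|d\|^2$ and $\beta\tau\ge L+10r^2$. Hence (2.2) and (2.3) give

$$
H(d)\le\Psi(d)+\delta\qquad\text{for all }d\in\mathbb R^n. \tag{3.1}
$$

The integral of $\varphi$ factors over $E$ and $E^\perp$. Each coordinate of $E$ contributes $1+2M/\sqrt{2\pi\tau}\le1+M$. By Lemma 2.1(a) and $W\le\tau^{3/2}$,

$$
\log\int\varphi\ \le\ k\log(1+M)+W/\sqrt\tau\ \le\ \delta\beta. \tag{3.2}
$$

This is the only place where the width is used.

A *bundle* is a finite list of pairs $(p_j,z_j)\in X\times B$ that includes $(0,0)$. The points $z_j$ are its *centers*. Let $\Pi=\operatorname{conv}\{p_j\}\subset X$, and define

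$$
q(v)=\min_j\Big\{\langle v,p_j\rangle+\frac{\|p_j-z_j\|^2}{2\eta}\Big\},\qquad
\rho(x)=\frac1\beta\log\int e^{\beta(q(v)-\langle v,x\rangle)}\varphi(v)\,dv .
$$

Since $q\le0$ and $\varphi$ has Gaussian tails, $\rho$ is finite, convex, and differentiable. Adding a pair to the bundle can only decrease $\rho$.

For fixed $x$, the normalized integrand is a log-concave probability density. Let $\bar v$ and $\bar q$ be the means of $v$ and $q(v)$ under it. Then $\nabla\rho(x)=-\bar v$.

The function $\rho$ serves as a known substitute for the unknown constraint $x\in X$. Part (b) of the next lemma shows how a projection lowers it. Part (c) shows that it remains a valid penalty.

**Lemma 3.1.** *Fix a bundle and a point $x\in\mathbb R^n$.*

(a) *We have $\rho(0)\le\delta$ and $\rho(x)\le\bar q-\langle\bar v,x\rangle+\delta$.*

(b) *If $\langle\bar v,p\rangle+\|p-z\|^2/(2\eta)\le\bar q-1/\beta$, then adding $(p,z)$ to the bundle lowers $\rho(x)$ by at least $0.4/\beta$.*

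(c) *If the bundle has at most $2\beta$ pairs and at most $901\tau$ distinct centers, then*
$$
\rho(x)\ge\min_{p\in\Pi}\Psi(p-x)-4\delta .
$$
*For any other bundle, the same holds with $4\delta$ replaced by a finite number independent of $x$.*

*Proof.* (a) The first claim follows from $q\le0$ and (3.2). For the second, Jensen's inequality gives

$$
\int\varphi=e^{\beta\rho(x)}\,\mathbb E\,e^{-\beta(q(v)-\langle v,x\rangle)}\ge e^{\beta(\rho(x)-\bar q+\langle\bar v,x\rangle)},
$$

and (3.2) applies again.

(b) Introduce a scalar variable $s$ and write

$$
e^{\beta\rho(x)}=\iint_{s\le q(v)}\beta e^{\beta(s-\langle v,x\rangle)}\varphi(v)\,ds\,dv .
$$

After normalization this is a log-concave density in $(v,s)$, with mean $(\bar v,\bar q-1/\beta)$. The new pair removes the half-space $s>\langle v,p\rangle+\|p-z\|^2/(2\eta)$, whose closure contains the mean. By Lemma 2.1(b), the integral is multiplied by at most $1-1/e<e^{-0.4}$.

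(c) Let $\phi$ be the density of $N(0,\tau I)$, and consider the symmetric set

$$
S=\big\{\zeta:\ |\langle\zeta,z_j\rangle|\le\delta,\ \ |\langle\zeta,p_j-z_j\rangle|\le3\sqrt\tau\,\|p_j-z_j\|\ \text{ for all }j\big\}.
$$

Under $\phi$, a condition of the first kind has probability at least $1/(40\sqrt\tau)$. One of the second kind has probability at least $e^{-0.003}$. By Lemma 2.1(c),

$$
-\log\int_S\phi\ \le\ 901\tau\log(40\sqrt\tau)+0.006\beta\ \le\ 2\delta\beta. \tag{3.3}
$$

For $\zeta\in S$ and every $j$,

$$
\langle\zeta,p_j\rangle+\frac{\|p_j-z_j\|^2}{2\eta}\ge-\delta-\frac{9\tau\eta}2=-2\delta .
$$

Fix $v_0\in D$ and $b\in\mathbb R^n$. Restrict the integral defining $\rho$ to the points $v=v_0+b+\zeta$ with $\zeta\in S$. At these points,

$$
q(v)\ge\min_{p\in\Pi}\langle v_0+b,p\rangle-2\delta,\qquad
\varphi(v)\ge\phi(\zeta)\,e^{-\|b\|^2/(2\tau)-\langle b,\zeta\rangle/\tau}.
$$

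By symmetry, $\int_Se^{\langle a,\zeta\rangle}\phi(\zeta)\,d\zeta\ge\int_S\phi$ for every vector $a$. Together with (3.3), this yields

$$
\rho(x)\ge\min_{p\in\Pi}\Big\{\langle v_0+b,p-x\rangle-\frac{\|b\|^2}{2\beta\tau}\Big\}-4\delta .
$$

Take the supremum over $(v_0,b)\in D\times\mathbb R^n$. Since $\Pi$ is compact and convex, the minimax theorem lets us exchange it with the minimum, and the inner supremum is $\Psi(p-x)$. For a general bundle, only the constant in (3.3) changes. ∎

### 3.2. The method

A stage maintains a bundle, a center $z$, a point $x\in\mathbb R^n$, and a number $\hat H\ge H(x)$. It also maintains a closed convex set $Z$ containing every $x'\in X$ with $H(x')\le-1$. We write $o(Z)$ for the point of least norm in $Z$.

Given a linearization point $u$, let $\Phi$ be the supremum of all affine functions $a$ such that

$$
a\le H(\cdot\,;u)+\tfrac L2\|\cdot-u\|^2\quad\text{and}\quad a(x)\le\hat H .
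$$

Every affine minorant of $H$ qualifies. Thus $\Phi$ is a finite convex function, known after one Jacobian evaluation, and

$$
H\le\Phi\le H(\cdot\,;u)+\tfrac L2\|\cdot-u\|^2,\qquad \Phi(x)\le\hat H. \tag{3.4}
$$

By Lemma 3.1(c), $\rho$ grows quadratically, so $\Phi+\rho$ attains its minimum on $\mathbb R^n$.

**Algorithm SB (one stage).**

- **Initialization.** Set $x=z=0$, $\hat H=0$, and $Z=B$. The bundle is $\{(0,0)\}$.

- **Outer step.** Set $\bar z=o(Z)$, $u=(1-\alpha)x+\alpha\bar z$, and $U_0=\hat H+\rho(x)$. Evaluate the Jacobian at $u$ and form $\Phi$. Then repeat the inner step.

- **Inner step.**
  1. Let $\xi$ minimize $\Phi+\rho$. Set $U=\Phi(\xi)+\rho(\xi)$ and $\bar v=-\nabla\rho(\xi)$.
  2. If $U\le-1/2$, stop and output $\hat p/2$, where $\hat p$ minimizes $\Psi(\cdot-\xi)$ over $\Pi$.
  3. If $U\le U_0-\delta\alpha$, set $(x,\hat H):=(\xi,\Phi(\xi))$ and begin a new outer step.
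  4. Compute $p=P_X(z-\eta\bar v)$ and set
  $$Z:=\{x'\in Z:\ H(x';u)\le-1,\ \ \langle z-\eta\bar v-p,\ x'-p\rangle\le0\}.$$
  If $Z$ is empty, stop and output $0$. Otherwise let $o=o(Z)$.
  5. If $\frac{L\alpha}2\|o-\bar z\|^2>\delta$, set $(x,\hat H):=(\xi,\Phi(\xi))$ and begin a new outer step.
  6. If $\frac1{2\eta}\|o-z\|^2>\delta$, set $z:=o$. Otherwise add $(p,z)$ to the bundle.

The inequality $\hat H\ge H(x)$ is preserved because $\Phi\ge H$. The property required of $Z$ is preserved by (2.2) and the variational inequality for $P_X$.

### 3.3. Convergence analysis

The main point is that a projection which does not move $o(Z)$ far must produce a cut through the mean, or a deeper one.

**Lemma 3.2.** *Every pair added in step 6 lowers $\rho(\xi)$ by at least $0.4/\beta$.*

*Proof.* Optimality of $\xi$ gives $\bar v\in\partial\Phi(\xi)$. Hence

$$
a(x')=\Phi(\xi)+\langle\bar v,x'-\xi\rangle
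$$

is a minorant of $\Phi$, and $\xi$ minimizes $a+\rho$. The test in step 3 failed, and $\rho$ has not increased since $U_0$ was set. Therefore

$$
a(x)+\rho(x)\ge U>U_0-\delta\alpha\ge\hat H+\rho(x)-\delta\alpha .
$$

In particular, $a(x)\ge H(x;u)-\delta\alpha$.

The point $(1-\alpha)x+\alpha o$ differs from $u$ by $\alpha(o-\bar z)$. Applying (3.4) there, and using convexity of $H(\cdot\,;u)$, we get

$$
(1-\alpha)a(x)+\alpha a(o)\le(1-\alpha)H(x;u)+\alpha H(o;u)+\frac{L\alpha^2}2\|o-\bar z\|^2 .
$$

Since $H(o;u)\le-1$ and the test in step 5 failed, it follows that $a(o)\le-1+2\delta$.

On the other hand, $U>-1/2$. Lemma 3.1(a) at the point $\xi$ gives

$$
a(o)=U-\rho(\xi)-\langle\bar v,\xi\rangle+\langle\bar v,o\rangle\ge-\tfrac12-\bar q-\delta+\langle\bar v,o\rangle .
$$

Combining the two bounds on $a(o)$,

$$
\langle\bar v,o\rangle\le\bar q-\tfrac12+3\delta. \tag{3.5}
$$

The point $o$ also satisfies the linear inequality of step 4. Thus

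$$
\eta\langle\bar v,p-o\rangle\le-\langle z-p,o-p\rangle\le\tfrac12\|o-z\|^2-\tfrac12\|p-z\|^2 .
$$

A pair is added only when $\|o-z\|^2\le2\eta\delta$. With (3.5), we obtain

$$
\langle\bar v,p\rangle+\frac{\|p-z\|^2}{2\eta}\le\bar q-\tfrac12+4\delta\le\bar q-\frac1\beta .
$$

Lemma 3.1(b) completes the proof. ∎

**Lemma 3.3.** *Algorithm SB stops after at most $12+21\sqrt L$ outer steps and $3\beta$ projections. Its output $x^+$ belongs to $X$. If $H^*\ge-2$, then $H(x^+)-H^*\le15/8$.*

*Proof.* The successive values of $U$ do not increase. Within an outer step, this holds because $\Phi$ is fixed and $\rho$ does not increase. At a new outer step, $U_0$ equals the last value of $U$, and the next value is at most $\Phi(x)+\rho(x)\le U_0$.

Initially $U_0=\rho(0)\le\delta$, and the algorithm passes step 2 only while $U>-1/2$. Hence step 3 starts at most $(1/2+\delta)/(\delta\alpha)=11/\alpha$ outer steps. By Lemma 3.2, the bundle never has more than $2+0.55\beta/0.4\le2\beta$ pairs.

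For nonempty closed convex sets $Z'\subset Z\subset B$,

$$
\|o(Z')-o(Z)\|^2\le\|o(Z')\|^2-\|o(Z)\|^2 .
$$

Along any nested sequence, the right-hand sides sum to at most $1$. So step 5 starts at most $L\alpha/(2\delta)\le10\sqrt L$ outer steps. Likewise, $z$ changes at most $1/(2\delta\eta)=900\tau$ times.

These counts prove termination and both bounds. They also show that the hypothesis of Lemma 3.1(c) holds throughout.

If the algorithm stops in step 4, no point of $X$ has $H\le-1$, so $H(0)-H^*<1$. If it stops in step 2, then $\hat p/2\in X$, because $0$ and $\hat p$ belong to $X$. Convexity, (3.1), (3.4), and Lemma 3.1(c) give

$$
2H(\hat p/2)\le H(\xi)+H(\hat p-\xi)\le\Phi(\xi)+\rho(\xi)+5\delta\le-\tfrac14 .
$$

Thus $H(x^+)\le-1/8$, and the last claim follows. ∎

We now drop the normalization and state the main result.

**Theorem 3.4.** *Suppose that Assumptions A1–A3 hold. For $\varepsilon>0$, let*

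$$
\mathcal T=\sqrt{\frac{LR^2}\varepsilon}+\Big(\frac{WR}\varepsilon\Big)^{2/3}+\frac{rR}\varepsilon,\qquad
\ell=\log\Big(3+k+\mathcal T+\frac{MR}\varepsilon\Big).
$$

*There is a deterministic method that finds $x\in X$ with $H(x)\le H^*+\varepsilon$, using at most*

$$
c\big(\ell\,\mathcal T+\ell^2(k+1)\big)
$$

*projections and at most $c\big(\sqrt{LR^2/\varepsilon}+\log(2+MR/\varepsilon)\big)$ Jacobian evaluations.*

*Proof.* Start from $x_0=P_X(0)$ and $\Delta=MR/2$. By (2.2) and (2.3), $H(x_0)-H^*\le2\Delta$. While $2\Delta>\varepsilon$, evaluate the Jacobian at $x_0$ and run Algorithm SB on

$$
\tilde H(x)=\frac{H(x_0+Rx)-H(x_0)}\Delta,\qquad \tilde X=\frac{X-x_0}R .
$$

In the scaled problem, $L$ is multiplied by $R^2/\Delta$, the numbers $M,W,r$ are multiplied by $R/\Delta$, and $k$ is unchanged. Replace $x_0$ by $x_0+Rx^+$ and $\Delta$ by $15\Delta/16$. By Lemma 3.3, the inequality $H(x_0)-H^*\le2\Delta$ is preserved.

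There are $O(\log(2+MR/\varepsilon))$ stages. A stage uses $O(1+\sqrt{LR^2/\Delta})$ Jacobian evaluations and at most

$$
c\,\ell\Big(1+k+\sqrt{LR^2/\Delta}+(WR/\Delta)^{2/3}+rR/\Delta\Big)
$$

projections. The terms containing $\Delta$ form geometric series, and $\Delta>\varepsilon/2$ in every stage. Summing gives the result. ∎

## 4. Smooth convex programs

The method of Theorem 3.4 can serve as the subproblem solver in the ascending scheme of [1]. We combine it with bisection instead, so that no Slater condition is needed.

For vectors $a_1,\dots,a_m$, define the Kolmogorov widths

$$
\kappa_k(a_1,\dots,a_m)=\min_{\dim E\le k}\ \max_i\ \operatorname{dist}(a_i,E).
$$

Note that $\kappa_0=\max_i\|a_i\|$ and $\kappa_m=0$.

**Theorem 4.1.** *Let problem (1.1) be feasible, and let $X$ satisfy Assumption A1. Let $f,g_1,\dots,g_m$ be convex on $\mathbb R^n$ with $L$-Lipschitz gradients. Fix $0\le k\le m$, and suppose that for all $x\in X$,*

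$$
\|\nabla f(x)\|\le M_f,\qquad \max_i\|\nabla g_i(x)\|\le M,\qquad \kappa_k(\nabla g_1(x),\dots,\nabla g_m(x))\le\kappa\le M .
$$

*Put $\ell=\log(3+m+(LR^2+MR+M_fR)/\varepsilon)$. Then a deterministic method finds an $\varepsilon$-optimal and feasible point with at most*

$$
c\,\ell^3\Big(1+\sqrt{LR^2/\varepsilon}+k+(\kappa R/\varepsilon)^{2/3}\Big)
$$

*projections and $c(\ell\sqrt{LR^2/\varepsilon}+\ell^2)$ Jacobian evaluations. In particular, $c\,\ell^3$ times the quantity (1.3) always suffices.*

*Proof.* The gradient set of (1.2) at $x$ is the convex hull of $\nabla f(x)$ and the $\nabla g_i(x)$. Add $\nabla f(x)$ to a subspace attaining $\kappa_k$. This shows that the gradient set is of type $(k+1,\ \kappa\sqrt{2\log(m+1)},\ 0)$, so Theorem 3.4 applies to (1.2) for every $t$. It remains to show that $O(\ell)$ solutions of accuracy $\varepsilon/2$ suffice.

Let $F_t$ be the objective of (1.2), and let $x_0=P_X(0)$. Start with $t_-=f(x_0)-M_fR$ and $t_+=f(x_0)+M_fR$. We maintain $t_-\le t^*$ and a point $x_+\in X$ with $F_{t_+}(x_+)\le\varepsilon/2$. Initially $t_+\ge t^*$, so solving (1.2) at $t_+$ provides such a point.

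At the midpoint $t$ of $[t_-,t_+]$, compute an $\varepsilon/2$-minimizer $x$ of $F_t$ over $X$. If $F_t(x)\le\varepsilon/2$, set $(t_+,x_+):=(t,x)$. Otherwise $\min_XF_t>0$, so $t<t^*$, and we set $t_-:=t$.

After $O(\ell)$ steps we have $t_+-t_-\le\varepsilon/2$. Then $f(x_+)\le t^*+\varepsilon$ and $g_i(x_+)\le\varepsilon/2$ for all $i$. The last claim follows by taking $(k,\kappa)=(0,M)$ or $(m,0)$. ∎

The number of Jacobian evaluations is optimal up to logarithms, already in the absence of constraints [17, section 2.1.2].

## 5. Lower bounds

In this section the method is deterministic and knows all the functions completely. Only $X$ is hidden. The variable is $(x,x')\in\mathbb R^n\times\mathbb R^{n'}$, and the functions depend only on $x$. The additional variables do not affect the upper bounds above. At least one projection is always needed, since the output must lie in $X$.

### 5.1. A resisting oracle

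We adapt the usual chain construction (see, e.g., [14, 19]) to a simplex. Fix an integer $T\ge1$, a subspace $E\subset\mathbb R^n$ of dimension at least $2T$, and $n'\ge2T$. Put $\lambda=R/(2\sqrt T)$.

Consider a method that uses fewer than $T$ projections. By adding unused queries, we may assume that it uses exactly $T-1$. We regard its output as query number $T$.

When the $t$th query $(s_t,s_t')$ arrives, let

$$
S_t=\operatorname{span}\{P_Es_1,\dots,P_Es_t,\ d_1,\dots,d_{t-1}\}\subset E .
$$

Choose any unit vector $d_t\in E\cap S_t^\perp$. By a fixed rule, choose a unit vector $e_t\in\mathbb R^{n'}$ orthogonal to $s'_1,\dots,s'_t,e_1,\dots,e_{t-1}$. Set

$$
b_t=\lambda\Big(d_t,\ e_t+2\sum_{i<t}e_i\Big),
$$

and answer with the projection of the query onto $\operatorname{conv}\{b_1,\dots,b_t\}$. At the end, set

$$
b_{T+1}=\lambda\Big(0,\ 2\sum_{i\le T}e_i\Big),\qquad X=\operatorname{conv}\{b_1,\dots,b_{T+1}\}.
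$$

**Lemma 5.1.** *The set $X$ has diameter at most $R$ and contains a point with $x=0$. All the answers are projections onto $X$. If the output belongs to $X$, then its $x$-component belongs to $\lambda\operatorname{conv}\{d_1,\dots,d_T\}$.*

*Proof.* A direct computation gives $\|b_i-b_j\|^2\le4T\lambda^2=R^2$. The vertex $b_{T+1}$ has $x=0$.

Let $j>t$. The vector $b_j-b_t$ involves only those $d_i$ and $e_i$ with $i\ge t$. It is therefore orthogonal to the $t$th query and to $b_1,\dots,b_{t-1}$. Also, $\langle b_t,b_j-b_t\rangle=\lambda^2(-1+1)=0$.

Let $s$ be the $t$th query and $p$ the answer. These orthogonality relations give

$$
\langle s-p,b_j-p\rangle=\langle s-p,b_t-p\rangle\le0 .
$$

The inequality $\langle s-p,b_j-p\rangle\le0$ also holds for $j\le t$, by the definition of $p$. Hence $p=P_X(s)$. An output in $X$ equals its own projection, so it lies in $\operatorname{conv}\{b_1,\dots,b_T\}$. ∎

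**Theorem 5.2.** *For all $L,M,R,\varepsilon>0$ and $m\ge1$, and in sufficiently large dimension, every deterministic method for the problems of Theorem 4.1 (with $k=0$ and $\kappa=M$) needs at least $c$ times (1.3) projections in the worst case.*

*Proof.* Take $E=\mathbb R^n$ with $n=2T$. By Lemma 5.1, the output satisfies $\|x\|\ge\lambda/\sqrt T=R/(2T)$.

For $f=\frac L2\|x\|^2$ and $g_i\equiv-1$, the error in the objective is at least $LR^2/(8T^2)$.

If $4T\le m$, take $f=0$ and the constraints $\pm Mx_i\le0$, repeated as needed. Some constraint is violated by at least $M\|x\|/\sqrt{2T}\ge MR/(2T)^{3/2}$.

In each case, choose the largest admissible $T$ for which the error exceeds $\varepsilon$. If there is none, the corresponding term of (1.3) is bounded by a constant. ∎

### 5.2. Bounds for individual objectives

Let $C\subset\mathbb R^n$ be nonempty, compact, and convex, and let $M=\max_{v\in C}\|v\|$. Let $\mathcal N(C,\varepsilon)$ be the least number of projections with which a deterministic method can minimize $\sigma_C(x)$ to accuracy $\varepsilon$, for every $n'$ and every compact convex $X\subset\mathbb R^n\times\mathbb R^{n'}$ of diameter at most $1$. This is problem (2.1) with $L=0$ and gradient set $C\times\{0\}$.

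Our lower bounds use the numbers

$$
\nu_k(C)=\max_{\dim E=k}\ \operatorname{vol}_k(P_EC)^{1/k}.
$$

The next proof encodes a point by a short list of moves, as in the construction of experts in [2].

**Theorem 5.3.** *If $1\le k\le n$ and $\nu_k(C)\ge\varepsilon\sqrt k$, then*

$$
\mathcal N(C,\varepsilon)\ge\frac{c\,k}{\log(3+k+M/\varepsilon)} .
$$

*Proof.* Put $\omega=\varepsilon\sqrt k/8$. Choose a $k$-dimensional subspace $E$ with $\operatorname{vol}_k(P_EC)\ge(8\omega)^k$, and an orthonormal basis $u_1,\dots,u_k$ of $E$. Let $T=\lfloor k/(c'\log(3+k+M/\varepsilon))\rfloor$, with $c'$ so large that

$$
T<k/256,\qquad \big[2k(1+2M/\omega)^2\big]^T<2^k. \tag{5.1}
$$

If $T=0$, the claim follows from $\mathcal N\ge1$. Otherwise, fix a method that uses fewer than $T$ projections.

For each $v\in P_EC$, run the construction of section 5.1 with $R=1$ and the following rule. At time $t$, look for an index $i$ with $|\langle v,P_{S_t^\perp}u_i\rangle|\ge\omega$. If there is one, take

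$$
d_t=\pm P_{S_t^\perp}u_i/\|P_{S_t^\perp}u_i\|,
$$

with the sign that makes $\langle v,d_t\rangle\ge\omega$. If there is none, call $v$ *stuck*.

The method is deterministic, so $S_t$ is determined by the earlier indices and signs. Over all $v$ and $t\le T$, at most $(2k)^T$ subspaces occur, each of dimension at most $2T$. For each such subspace $S$, take an $\omega$-net of $S\cap MB$ with at most $(1+2M/\omega)^{2T}$ points.

If $v$ is stuck at $S$, all coordinates of $v-P_Sv$ in the basis $(u_i)$ are less than $\omega$ in absolute value. Hence $v$ lies in a cube of side $4\omega$ centered at a net point. By (5.1), these cubes have total volume less than $(8\omega)^k$. So some $v\in P_EC$ is never stuck.

For this $v$, Lemma 5.1 gives a set $X$ with $\min_X\sigma_C\le0$, on which the output satisfies

$$
\sigma_C(x)\ge\langle v,x\rangle\ge\frac{\omega}{2\sqrt T}=\frac\varepsilon{16}\sqrt{\frac kT}>\varepsilon .
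$$

The first inequality uses $x\in E$. Therefore $\mathcal N(C,\varepsilon)\ge T$. ∎

For a maximum of linear functions, the upper and lower bounds meet at every accuracy.

**Theorem 5.4.** *Let $C=\operatorname{conv}\{a_1,\dots,a_m\}$ and $\varepsilon>0$. Put $\ell=\log(3+m+M/\varepsilon)$ and*

$$
k_\varepsilon=\min\{k\ge1:\ \kappa_k(a_1,\dots,a_m)\le\varepsilon k^{3/2}\}.
$$

*Then*

$$
c\,k_\varepsilon/\ell\ \le\ \mathcal N(C,\varepsilon)\ \le\ c'\ell^2k_\varepsilon .
$$

*Proof.* The set $C$ is of type $(k,\kappa_k\sqrt{2\log m},0)$ for every $k$. Theorem 3.4 with $k=k_\varepsilon\le m$ gives the upper bound.

For the lower bound, we may assume that $k=k_\varepsilon-1\ge1$. Choose $a_{i_0}$ arbitrarily. For $j=1,\dots,k$, choose $a_{i_j}$ at distance at least $\kappa_k$ from the span of the $j$ vectors already chosen. These vectors are the vertices of a $k$-dimensional simplex in $C$ of volume at least $\kappa_k^k/k!$. Thus $\nu_k(C)\ge\kappa_k/k>\varepsilon\sqrt k$, and Theorem 5.3 applies. ∎

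The hard sets contain a point with $x=0$. So the same lower bound holds for finding an $\varepsilon$-feasible point of the consistent system $\langle a_i,x\rangle\le0$, $(x,x')\in X$.

For a general set $C$, define its residual widths by

$$
W_k(C)=\min_{\dim E\le k}\mathrm w(P_{E^\perp}C).
$$

**Theorem 5.5.** *Let $C\subset\mathbb R^n$ be nonempty, compact, and convex, and let $1\le k\le n$. Write*

$$
N_k(\varepsilon)=k+(W_k(C)/\varepsilon)^{2/3},\qquad \ell=\log(3+n+M/\varepsilon).
$$

(a) *For every $\varepsilon>0$, we have $\mathcal N(C,\varepsilon)\le c'\ell^2N_k(\varepsilon)$.*

(b) *If $W_k(C)>0$, there is an $\varepsilon\in(0,M]$ for which $\mathcal N(C,\varepsilon)\ge c\,\ell^{-3}N_k(\varepsilon)$.*

The proof uses a variant of an inequality of Milman and Pisier [12]. Its derivation is included in Appendix A.

**Lemma 5.6.** *If $k\ge1$ and $W_k(C)>0$, there is an integer $j\in[k/2,n]$ such that*

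$$
W_k(C)\le c\log^2(n+1)\,j\,\nu_j(C).
$$

*Proof of Theorem 5.5.* The set $C$ is of type $(k,W_k(C),0)$, and $W_k(C)\le M\sqrt n$. So (a) follows from Theorem 3.4.

For (b), take $j$ from Lemma 5.6 and put $\varepsilon=\nu_j(C)/(2\sqrt j)$. Since $0<\nu_j(C)\le2M$, we have $\varepsilon\in(0,M]$. Lemma 5.6 gives $N_k(\varepsilon)\le c\,\ell^{4/3}j$, while Theorem 5.3 gives $\mathcal N(C,\varepsilon)\ge cj/\ell$. ∎

### 5.3. An example

**Example 5.7.** Consider minimizing $\|x\|_p$ over a hidden convex set, where $2\le p\le\infty$ and $\varepsilon\le1$. Here $C$ is the unit ball of the dual norm. Put

$$
s=\varepsilon^{-1/(3/2-1/p)} .
$$

Split a vector of $C$ into its $k$ entries of largest magnitude and the remainder. The first part has $\ell_1$ norm at most $k^{1/p}$, and the second has Euclidean norm at most $k^{1/p-1/2}$. Hence $C$ is of type

$$
\big(0,\ k^{1/p}\sqrt{2\log(2n)},\ k^{1/p-1/2}\big).
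$$

It is also of type $(n,0,0)$. With $k=\lceil s\rceil$, Theorem 3.4 bounds $\mathcal N(C,\varepsilon)$ by $\min\{n,s\}$ times logarithmic factors.

Conversely, for $k\le n$ the set $C$ contains a $k$-dimensional cube of side $2k^{1/p-1}$. So Theorem 5.3 applies with $k=\min\{n,\lfloor s\rfloor\}$.

Up to factors logarithmic in $n$ and $1/\varepsilon$, the complexity is therefore $\min\{n,s\}$. The exponent of $1/\varepsilon$ falls from $1$ for the Euclidean norm to $2/3$ for the maximum norm, which is the norm that measures feasibility in (1.1).

## Appendix A. Proof of Lemma 5.6

We use three standard facts. For the first two, see [20]; the third is due to Rogers and Shephard [21].

(i) For every linear map $A$, we have $\mathrm w(AK)\le\|A\|\,\mathrm w(K)$.

(ii) For every origin-symmetric convex body $K$ in an $s$-dimensional Euclidean space, with polar $K^\circ$, there is a positive definite map $A$ such that $\mathrm w(AK)\,\mathrm w(A^{-1}K^\circ)\le cs\log(s+1)$.

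(iii) For every convex body $K\subset\mathbb R^j$, we have $\operatorname{vol}_j(K-K)\le4^j\operatorname{vol}_j(K)$.

Let $V\subset\operatorname{span}(C-C)$ be a subspace of dimension $s\ge2$, and let $j=\lceil s/2\rceil$. Apply (ii) to the body $K=P_V(C-C)$ in $V$. Let $E$ be spanned by eigenvectors for the $j$ smallest eigenvalues of $A$, and let $\mu$ be the largest of these eigenvalues. Let $E'$ be the orthogonal complement of $E$ in $V$.

Then $\|P_{E'}A^{-1}\|\le1/\mu$ and $\|P_EA\|\le\mu$. By (i) and (ii),

$$
\mathrm w(P_{E'}K)\,\mathrm w(P_EK^\circ)\le cs\log(s+1). \tag{A.1}
$$

The number $b=\mathrm w(P_EK^\circ)$ is the expected gauge, with respect to $K$, of a standard Gaussian vector in $E$. By Markov's inequality, this vector lies in $2b(K\cap E)$ with probability at least $1/2$. Its density is everywhere less than $1/2$, so $(2b)^j\operatorname{vol}_j(K\cap E)\ge1$.

Since $K\cap E\subset P_EC-P_EC$, fact (iii) gives $1/b\le8\nu_j(C)$. The set $P_{E'}K$ contains a translate of $P_{E'}C$. Hence (A.1) yields

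$$
\mathrm w(P_{E'}C)\le c\log(n+1)\,j\,\nu_j(C). \tag{A.2}
$$

Start with $V=\operatorname{span}(C-C)$, whose dimension exceeds $k$ because $W_k(C)>0$. The projection of $C$ onto $V^\perp$ is a single point and has width zero. Replace $V$ by $E$ repeatedly, until the dimension is at most $k$. This takes at most $\lceil\log_2n\rceil$ steps, and $j>k/2$ in each of them.

By subadditivity of $\sigma_C$, the width of a projection onto an orthogonal sum is at most the sum of the widths of the projections onto the summands. So $W_k(C)$ is at most the sum of the bounds (A.2), and the largest term gives the required $j$. ∎
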